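\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xinit}{x_{\mathrm{init}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Sharpness Reduction on the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Li and Panigrahi (2022) studied two algorithms near a manifold of minimizers of a smooth loss $L$: Normalized Gradient Descent, and Gradient Descent on $\sqrt L$. They proved that, given tiny occasional perturbations, both oscillate along the top eigenvector of the Hessian and drift along a flow that lowers its largest eigenvalue. This paper gives one short, self-contained proof of both theorems, with the same rates. It rests on two explicit potentials that increase at every step of the quadratic model, a volume estimate, and the trapezoid rule. The proof also removes one hypothesis on the initial point and makes the failure probability smaller than every power of the learning rate.
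\end{abstract}

\section{Introduction}

Gradient Descent (GD) with learning rate $\eta$ is guaranteed to decrease the loss while the \emph{sharpness}, the top eigenvalue of the Hessian, stays below $2/\eta$. Cohen et al.~\cite{cohen} observed that neural network training tends to reach this threshold and remain there. They called this regime the \emph{Edge of Stability} (EoS). The iterates then oscillate, and their progress can only be seen over many steps.

\subsection{Two Settings with a Limiting Flow}

Arora, Li and Panigrahi~\cite{alp} described this progress rigorously for two algorithms whose effective step size grows as the loss approaches zero: Normalized GD, and GD on $\sqrt L$. In Phase~I, the iterates come within $O(\eta)$ of a manifold $\Gamma$ of minimizers. In Phase~II, which lasts $\Theta(\eta^{-2})$ steps, they jump back and forth across $\Gamma$ and follow a Riemannian gradient flow of the sharpness or its logarithm. The main theorem of~\cite{alp} is the description of Phase~II for Normalized GD (their Theorem~4.4). Their Theorem~4.6 is its counterpart for $\sqrt L$.

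The difficulty is to keep the oscillation aligned with the top eigenvector for so long. The original proof builds an approximately invariant set for each eigenvalue, divides time into cycles of length one and two, and follows the top coordinate through three regimes. It couples pairs of trajectories to escape from one of those regimes. It then obtains the drift from second derivatives of the limit map of gradient flow, relying on~\cite{falconer,lwa}.

\paragraph{Our Contribution:} We prove both Phase~II theorems without any of these ingredients (Theorems~\ref{thm:ngd} and~\ref{thm:sqrt}). We use only calculus, first-order perturbation of eigenvalues, and the nearest-point projection onto a $\mathcal C^2$ manifold. The statements become somewhat stronger. One of the three initial conditions is dropped, the angle is bounded in mean square, and the failure probability falls from $O(\eta^{10})$ to $\exp(-\Omega(\eta^{-0.1}))$. The Phase~I theorems of~\cite{alp} are separate statements, which we neither use nor reprove.

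\paragraph{What Is New in the Analysis:} On a quadratic loss, Normalized GD never decreases the \emph{energy}
\[
W=\norm{\nabla L}/\eta-2L/\eta^2 .
\]
Energies of this kind are known (Section~\ref{sec:related}). Our main observation concerns the angle $\theta$ between the gradient and the top eigenvector: once $W\ge\beta>0$, the function
\[
V=e^{W/\beta}\cos\theta
\]
grows by a factor $1+\Omega(\theta^2)$ at \emph{every} step. Both potentials are Lipschitz on the relevant region, so both inequalities pass to general losses at a cost of $O(\eta)$ per step. The noise is needed only to keep $W$ above $\beta$, which follows from the size of one Jacobian determinant.

\section{Related Works}\label{sec:related}

\paragraph{Limiting Flows around Minimizers:} The closest work is~\cite{alp}, and we know of no other proof of its Phase~II theorems. From it we take the statements, the reduction of both algorithms to the map~\eqref{eq:quad}, and the insight that noise helps because very lopsided two-cycles are unstable. That paper builds on the framework of~\cite{lwa}. Wen, Ma and Li~\cite{wml} prove a flow theorem of the same type for Sharpness-Aware Minimization (SAM). Caporali, Altschuler and Hanin~\cite{cah} derive a sharpness-reducing drift for damped Polyak steps; like us, they split the iterate into a base point and a normal vector. Josz~\cite{josz} treats Normalized GD with diminishing steps, given a suitable Lyapunov function of the gradient flow.

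\paragraph{Energies for Period-Two Dynamics:} Bartlett, Long and Bousquet~\cite{blb} show that SAM on a quadratic, with alternating signs inserted, is GD on a quadratic form minus a norm. Our $-W$ is the analogue of their potential for the map~\eqref{eq:quad}. For Normalized GD on $\frac12x^\top Ax$, one also has $W=-\ip{x_t}{Ax_{t+1}}/\eta^2$, which has the form of the classical energy for synchronous threshold networks~\cite{goles}. Litman~\cite{litman} studies ordinary GD on the EoS by telescoping expansions of the loss along its steps.

\paragraph{Escape by Perturbation:} Jin et al.~\cite{jin} bound the volume of the set of points stuck near a saddle by coupling two trajectories, and~\cite{alp} adapts their argument. We use instead the standard principle from dynamical systems that a volume-expanding injection can keep only a small set inside a bounded region. Jacobian determinants also appear in~\cite{blb}, where they control the density of the early iterates.

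\section{Warm-up: Quadratic Loss Functions}\label{sec:quad}

Let $L(x)=\frac12x^\top Ax$, where $A$ is positive definite with eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and unit top eigenvector $v_1$. (In dimension one, put $\lambda_2=0$.) Set $z=Ax/\eta$ for Normalized GD and $z=(2A)^{1/2}x/\eta$ for GD on $\sqrt L$. Both algorithms become
\begin{equation}\label{eq:quad}
z'=z-Au,\qquad\text{where } r=\norm z,\quad u=z/r .
\end{equation}
Primes denote values after one step. Define $\theta\in[0,\pi/2]$ by $\cos\theta=|\ip{v_1}{u}|$, and let
\[
W=r-\ip{z}{A^{-1}z},\qquad q=\ip{u}{Au}.
\]

\begin{lemma}[Energy]\label{lem:W}
For every $z\neq0$:
\begin{enumerate}
\item[(a)] $W'-W=r+r'-q\ge0$.
\item[(b)] $W\le r(\lambda_1-r)/\lambda_1$, with equality if $\theta=0$. Hence $W\ge\beta>0$ implies $\beta\le r\le\lambda_1-\beta$.
\item[(c)] $\norm{A^{-1}z'}^2=\norm{A^{-1}z}^2-1+2W/r$.
\end{enumerate}
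\end{lemma}

\begin{proof}
For (a), expand $\ip{z'}{A^{-1}z'}=\ip{z}{A^{-1}z}-2r+q$, and note that $q-r=-\ip{u}{z'}\le r'$. Part (b) follows from $A^{-1}\succeq I/\lambda_1$. For (c), expand $\norm{A^{-1}z-u}^2$, as in the usual analysis of the subgradient method.
\end{proof}

\begin{lemma}[Alignment]\label{lem:V}
Let $\beta>0$, $0<\gamma\le1-\lambda_2/\lambda_1$ and $V=e^{W/\beta}\cos\theta$. If $W\ge\beta$, then
\[
V'\ge V\,(1+\gamma\sin^2\theta).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:W}, $r'\ge\beta$ and $\beta\le\lambda_1-r\le\lambda_1$. Since $\ip{v_1}{z'}=(r-\lambda_1)\ip{v_1}{u}$, we have $\cos\theta'=\frac{\lambda_1-r}{r'}\cos\theta$. Using $\log s\ge1-1/s$ and then Lemma~\ref{lem:W}(a),
\[
\log\frac{\lambda_1-r}{r'}\ \ge\ \frac{\lambda_1-r-r'}{\lambda_1-r}
\ =\ \frac{(\lambda_1-q)-(W'-W)}{\lambda_1-r}
\ \ge\ \gamma\sin^2\theta-\frac{W'-W}{\beta}.
\]
Move the last term to the left and exponentiate.
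\end{proof}

These two lemmas are all we need from the quadratic case. As an illustration, they give the warm-up theorem of~\cite{alp} at once.

\begin{theorem}[{\cite[Theorem 3.1]{alp}}]
If $\ip{v_1}{z_t}\ne0$ for all $t$, then $z_{2t}\to\pm rv_1$ and $z_{2t+1}\to\pm(r-\lambda_1)v_1$ for some $r\in(0,\lambda_1)$ and a common choice of sign.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:W}(c), $W$ takes a positive value $\beta$ at some step. From then on, $W$ and $V$ are positive, nondecreasing and bounded. So $W$ has a limit $W_\infty>0$, and $\theta_t\to0$ by Lemma~\ref{lem:V}. Every limit point of $(z_t)$ is therefore $\pm rv_1$ with $r(\lambda_1-r)=\lambda_1W_\infty$. There are finitely many such points, and each has period two under~\eqref{eq:quad}. By continuity $z_{t+2}-z_t\to0$, so $(z_{2t})$ converges to one of them.
\end{proof}

\section{Main Results}

\subsection{Assumptions on the Manifold of Minimizers}

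Both assumptions are those of~\cite{alp}, and they are in force from now on.

\begin{assumption}
$L:\RR^D\to\RR$ is $\mathcal C^4$, and $\Gamma$ is a $\mathcal C^2$ submanifold of dimension $D-M$, where $1\le M\le D$. Each $p\in\Gamma$ is a local minimizer with $L(p)=0$, and $H_p:=\nabla^2L(p)$ has rank $M$.
\end{assumption}

\begin{assumption}
The top eigenvalue of $H_p$ is simple for each $p\in\Gamma$.
\end{assumption}

\subsection{Preliminaries and Notation}

Write $\lambda_1(p)>\lambda_2(p)\ge\cdots$ for the eigenvalues of $H_p$, and $v_1(p)$ for a unit top eigenvector. Let $P_p$ be the orthogonal projection onto $\ker H_p$, which is the tangent space of $\Gamma$ at $p$. Let $\Phi(x)$ be the limit of the gradient flow of $L$ started at $x$, and fix $\xinit$ with $\Phi(\xinit)\in\Gamma$.

Both algorithms iterate a map $F(x)=x-\nabla L(x)/\rho(x)$. The following table gives $\rho$, a matrix $B_p$ and a vector field $f$ on $\Gamma$ for each.
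\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\rho(x)$ & $B_p$ & $f(p)$\\
\midrule
Normalized GD & $\norm{\nabla L(x)}/\eta$ & $H_p$ & $-\frac14P_p\nabla\log\lambda_1(p)$\\[3pt]
GD on $\sqrt L$ & $2\sqrt{L(x)}/\eta$ & $(2H_p)^{1/2}$ & $-\frac18P_p\nabla\lambda_1(p)$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{perturbed} algorithm is $x_{t+1}=F(x_t)+\xi_{t+1}$. Here $\xi_t=0$ unless $t$ is a multiple of $m=\Theta(\eta^{-0.1})$. In that case $\xi_t$ is drawn independently and uniformly from the ball of radius $\sigma=\Theta(\eta^{100})$ about $0$. The \emph{limiting flow} is
\[
\dot X=f(X),\qquad X(0)=\Phi(\xinit).
\]
Fix any $T>0$ such that this flow exists in $\Gamma$ on $[0,T]$, and let $N=\lfloor T/\eta^2\rfloor$.

Put $\tilde x=B_{\Phi(x)}(x-\Phi(x))$, and let $\tilde\theta_t\in[0,\pi/2]$ be the angle between $\tilde x_t$ and the line spanned by $v_1(\Phi(x_t))$. The initial point may depend on $\eta$. It must satisfy, for constants $c_0,C_0>0$,
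\begin{equation}\label{eq:init}
\norm{x_0-X(0)}\le C_0\eta,\qquad
|\ip{v_1(\Phi(x_0))}{x_0-\Phi(x_0)}|\ge c_0\eta,\qquad
\norm{\tilde x_0}\le\big(\lambda_1(\Phi(x_0))-c_0\big)\eta .
\end{equation}
These are conditions (1) and (3) of~\cite{alp}, where $R_1$ denotes $\norm{\tilde x}-\eta\lambda_1$. Their condition (2), which bounds the projection of $\tilde x_0$ on each tail of the spectrum, is not needed. Throughout, $\eta$ is sufficiently small, and constants do not depend on $\eta$, $t$ or the noise.

\subsection{Results for Normalized GD}

\begin{theorem}[Phase II]\label{thm:ngd}
Run perturbed Normalized GD from a point satisfying~\eqref{eq:init}. With probability at least $1-\exp(-\Omega(\eta^{-0.1}))$, the iterates $x_0,\dots,x_N$ are well defined, and
\[
\max_{t\le N}\norm{\Phi(x_t)-X(t\eta^2)}=O(\eta),\qquad
\frac1N\sum_{t=0}^N\tilde\theta_t^{\,2}=O(\eta^2).
\]
In particular, $\norm{\Phi(x_N)-X(T)}=O(\eta)$ and $\frac1N\sum_{t=0}^N\tilde\theta_t=O(\eta)$.
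\end{theorem}

\subsection{Results for GD on \texorpdfstring{$\sqrt L$}{sqrt L}}

\begin{theorem}[Phase II]\label{thm:sqrt}
For perturbed GD on $\sqrt L$, Theorem~\ref{thm:ngd} holds with $O(\eta^{1/2})$ in place of each $O(\eta)$, and $O(\eta)$ in place of $O(\eta^2)$.
\end{theorem}

\section{Proof Overview}

We describe $x$ by its nearest point $p\in\Gamma$ and the rescaled normal vector $z=B_p(x-p)/\eta$. One step moves $p$ by $O(\eta^2)$, and it moves $z$ by the map~\eqref{eq:quad} up to an error $O(\eta)$. The map $\Phi$ enters only when we translate the hypotheses and conclusions (Appendix~\ref{app:setup}).

\paragraph{Preparation and Alignment:} After $O(1)$ steps, $W\ge3\beta$ for a small constant $\beta$. While $W\ge\beta$, summing Lemma~\ref{lem:V} shows that $\sum\theta_t^2=O(1+\ell\eta)$ over any $\ell$ consecutive steps.

\paragraph{Role of the Noise:} For $W$ to fall below $\beta$, it must spend $\Omega(1/\eta)$ steps in $[\beta,2\beta]$. Then the angle must stay tiny during some entire interval between two perturbations. In that region $F\circ F$ at least doubles volume, so a random point is very unlikely to stay there.

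\paragraph{Limiting Flow:} A step moves $p$ by about $(2r/\lambda_1)\eta^2f(p)$, and two consecutive values of $r$ add up to about $\lambda_1$. Hence $p$ follows an Euler scheme for $X$. This is also the sense in which the algorithms sit on the EoS: the effective step size is about $1/r$, so two consecutive step sizes have harmonic mean about $2/\lambda_1$.

\paragraph{The Faster Rate for Normalized GD:} Here the energy can be written in terms of $L$ itself. Its error in one step is the error of the trapezoid rule, which changes sign when the step is reversed. Consecutive errors nearly cancel, and $\sum\theta_t^2=O(1)$ over the whole run.

\medskip
Appendix~\ref{app:main} carries out these four steps in full.

\section{Conclusion}

Two one-step inequalities for the quadratic model suffice to control the alignment throughout Phase~II, for both algorithms. As in~\cite{alp}, the argument is local to $\Gamma$ and uses an eigengap and injected noise. The noise now enters in a single place, Section~\ref{app:noise}. We have not determined whether a generic initial point can replace it.

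\appendix

\section{Setup for General Loss Functions}\label{app:setup}

Let $Y=X([0,T])$. Fix $\epsilon>0$ so small that every $x$ within $2\epsilon$ of $Y$ has a unique nearest point $p\in\Gamma$, and all these points lie in a compact set $K\subset\Gamma$. Call $x$ \emph{near} if it is within $\epsilon$ of $Y$. There are constants $\mu,\Lambda,\gamma>0$ such that, on $K$,
\[
\mu\le\lambda_M,\qquad\lambda_1\le\Lambda,\qquad\gamma\le1-\lambda_2/\lambda_1 .
\]
By these spectral gaps, $\lambda_1$, $v_1v_1^\top$, $P_p$, $B_p$ and the pseudoinverse $H_p^+$ are Lipschitz on $K$. Let $b$ be the top eigenvalue of $B_p$. For both algorithms,
\begin{equation}\label{eq:f}
f(p)=-\frac{\lambda_1}{4b^2}P_p\nabla\lambda_1(p)=-\frac{\lambda_1}{4b^2}P_p\nabla^3L(p)[v_1,v_1],
\end{equation}
so $f$ is Lipschitz on $K$ too. Expanding $0=\nabla L(p')$ about $p$ gives
\begin{equation}\label{eq:chord}
(I-P_p)(p'-p)=O(\norm{p'-p}^2)\qquad(p,p'\in K).
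\end{equation}

Write $x=p+\eta y$, so that $y$ lies in the range of $H=H_p$. Put $z=B_py$. Define $r,u,\theta,W,V$ from $z$ as in Section~\ref{sec:quad}, with $A$ the restriction of $H$ to its range. Note that $r$ is comparable to $\norm y$. The formulas
\[
W=\norm z-\ip{z}{H_p^+z},\qquad\cos\theta=\norm{v_1v_1^\top z}/\norm z
\]
make sense for all $p\in K$ and nonzero $z\in\RR^D$. For bounded $z$, the function $W$ is Lipschitz in $(p,z)$, and so is $V$ when $z$ is also bounded away from $0$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\nabla L(x)=\eta Hy+\tfrac12\eta^2\nabla^3L(p)[y,y]+O(\eta^3r^3),\\
2L(x)=\eta^2\ip{y}{Hy}+O(\eta^3r^3),\qquad
\rho(x)=r\,(1+O(\eta r)).
\end{gathered}
\end{equation}
Shrinking $\epsilon$, we may assume that $\sqrt L$ and $\norm{\nabla L}$ are both comparable to the distance to $\Gamma$ at all points within $2\epsilon$ of $Y$.

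\begin{lemma}[Replacing $\Phi$ by the nearest point]\label{lem:Phi}
If $x$ is near and $0<r=O(1)$, then $\Phi(x)\in K$ and
\[
\Phi(x)=p+O(\eta r),\qquad\tilde x=\eta z+O(\eta^2r^2),\qquad\tilde\theta=\theta+O(\eta).
\]
\end{lemma}

\begin{proof}
We use \L ojasiewicz's length argument. Along gradient flow, $\sqrt L$ decreases at rate $\norm{\nabla L}^2/(2\sqrt L)$, which is at least a constant times the speed. So the path has length $O(\sqrt{L(x)})=O(\eta r)$ and stays within $2\epsilon$ of $Y$. It converges to a critical point, which must lie in $\Gamma$. Next,
\[
\tilde x=B_p(x-p)+B_p(p-\Phi(x))+O(\eta^2r^2),
\]
and the middle term is $O(\eta^2r^2)$ by~\eqref{eq:chord}. The claim on angles follows, since $v_1v_1^\top$ is Lipschitz.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $x$ be near, with $0<r=O(1)$, and let $x'=F(x)+O(\eta^3)$. Then
\[
p'-p=\frac{2r}{\lambda_1}\,\eta^2f(p)+O\big(\eta^2(\theta+\eta)\big),\qquad
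z'=z-Hu+O(\eta).
\]
\end{lemma}

\begin{proof}
Write $P=P_p$. By~\eqref{eq:taylor}, $x'-x=-\eta Hy/r+O(\eta^2)$. Since $PH=0$ and $y=\frac rb(\pm v_1+O(\theta))$, equations~\eqref{eq:taylor} and~\eqref{eq:f} also give
\[
P(x'-x)=-\frac{\eta^2}{2r}P\nabla^3L(p)[y,y]+O(\eta^3)
=\frac{2r}{\lambda_1}\eta^2f(p)+O\big(\eta^2(\theta+\eta)\big).
\]
Let $\Delta=p'-p$. As $p'$ is nearest to $x'$, we have $\norm\Delta\le2\norm{x'-p}=O(\eta)$. Hence $(I-P)\Delta=O(\eta\norm\Delta)$ by~\eqref{eq:chord}. Also $P(x-p)=0$, and $P(x'-p')=(P-P_{p'})(x'-p')=O(\eta\norm\Delta)$. Together these give
\[
\Delta=P(x'-x)+O(\eta\norm\Delta).
\]
Thus $\Delta=O(\eta^2)$, and the first claim follows. It also follows that $y'=y-Hy/r+O(\eta)$. Multiply this by $B_{p'}=B_p+O(\eta^2)$ to get the second claim.
\end{proof}

\section{Analysis of Phase II}\label{app:main}

A subscript $t$ denotes a value at $x_t$. Let $n$ be the first $t\le N$ at which $x_t$ is not near or lies in $\Gamma$, and let $n=N$ if there is no such $t$. Except in Section~\ref{app:fast}, we treat the two algorithms together.

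\subsection{Preparation and Alignment}

Call $z$ \emph{$\delta$-good} if $|\ip{v_1}{z}|\ge\delta$ and $r\le\lambda_1-\delta$.

\begin{lemma}[Preparation]\label{lem:prep}
We have $r_t=O(1)$ for all $t\le n$. There are a constant $\delta_0>0$ and a time $t_0=O(1)$, with $t_0<n$, such that $z_0,\dots,z_{t_0}$ are $\delta_0$-good and $W_{t_0}\ge\delta_0/4$.
\end{lemma}

\begin{proof}
Let $h_t=\norm{H_t^+z_t}^2$, which is comparable to $r_t^2$. Fix a constant $\bar h\ge\max\{h_0,(\Lambda/\mu)^2+2\}$. If $t<n$ and $h_t\le\bar h$, then Lemmas~\ref{lem:W}(c) and~\ref{lem:step} give
\[
h_{t+1}=h_t-1+2W_t/r_t+O(\eta).
\]
If $W_t\le r_t/4$, this yields $h_{t+1}\le h_t-1/4$. Otherwise $0<W_t\le r_t<\Lambda$ by Lemma~\ref{lem:W}(b), so $h_{t+1}\le(\Lambda/\mu)^2+2$. By induction, $h_t\le\bar h$ for all $t\le n$.

By~\eqref{eq:init} and Lemma~\ref{lem:Phi}, $z_0$ is $\delta$-good for some constant $\delta>0$. Whenever $z$ is $\delta$-good, the vector $z-Hu=(rI-H)u$ satisfies
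\[
|\ip{v_1}{z-Hu}|\ge\delta^2/\Lambda,\qquad
\norm{z-Hu}\le\max\{r,\lambda_1-r\}\le\lambda_1-\delta .
\]
So the next iterate is $\delta^2/(2\Lambda)$-good. Repeating this a bounded number of times, we find that $n>4\bar h$ and that $z_t$ is $\delta_0$-good for all $t\le4\bar h$, with $\delta_0>0$ constant. As $h_t\ge0$, the case $W_t\le r_t/4$ cannot occur at all of these times. At one of them, $W_t>r_t/4\ge\delta_0/4$.
\end{proof}

Fix $\beta=\min\{\delta_0/12,\ \mu\gamma/10\}$. By Lemmas~\ref{lem:W}(a) and~\ref{lem:step}, there is a constant $C_1$ such that
\begin{equation}\label{eq:W}
W_{t_0}\ge3\beta,\qquad W_{t+1}\ge W_t-C_1\eta\quad(t<n).
\end{equation}
Let $\tau$ be the first $t\in[t_0,n]$ with $W_t<\beta$, and let $\tau=n$ if there is none.

\begin{lemma}[Alignment]\label{lem:align}
For $t_0\le t<\tau$, we have $\cos\theta_t=\Omega(1)$. The sum of $\theta_t^2$ over any $\ell$ consecutive times in $[t_0,\tau)$ is $O(1+\ell\eta)$.
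\end{lemma}

\begin{proof}
For $t_0\le t<\tau$, Lemma~\ref{lem:W} gives $\norm{z_t-H_tu_t}\ge\beta$. Since $V$ is Lipschitz away from $z=0$, Lemmas~\ref{lem:V} and~\ref{lem:step} give
\begin{equation}\label{eq:V}
V_{t+1}\ge V_t(1+\gamma\sin^2\theta_t)-O(\eta).
\end{equation}
Let $\nu=\min\{\delta_0/\Lambda,1/4\}$, so that $V_{t_0}\ge\cos\theta_{t_0}\ge\nu$. If $V_t>1/2$, then $V_{t+1}\ge\nu$. If $\nu\le V_t\le1/2$, then $\cos\theta_t\le1/2$, and~\eqref{eq:V} gives $V_{t+1}\ge V_t$. So $V_t\ge\nu$ throughout. The first claim follows from $V_t\le e^{\Lambda/\beta}\cos\theta_t$. The second follows by summing $\gamma\nu\sin^2\theta_t\le V_{t+1}-V_t+O(\eta)$.
\end{proof}

\subsection{Role of the Noise}\label{app:noise}

Differentiating $F$ gives
\begin{equation}\label{eq:dF}
\partial F=I-\frac{\nabla^2L-G}{\rho},\qquad
G=\frac{\nabla L\,\nabla L^\top\nabla^2L}{\norm{\nabla L}^2}
\quad\text{or}\quad
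G=\frac{\nabla L\,\nabla L^\top}{2L},
\end{equation}
for Normalized GD and for GD on $\sqrt L$ respectively. Define
\[
\mathcal S=\{x\text{ near}:\ \beta\le W\le2\beta,\ \theta\le\eta^{0.4}\},\qquad
\mathcal Z=\{x:\ F^j(x)\in\mathcal S\text{ for all }0\le j<m\}.
\]

\begin{lemma}[The stuck set is small]\label{lem:vol}
If $M\ge2$, then $\vol(\mathcal Z\cap Q)\le2^{-\lfloor m/2\rfloor}$ for every ball $Q$ of radius $\sigma$.
\end{lemma}

\begin{proof}
Take any $x^*\in\mathcal S$, and let $p,H,\lambda_k,v_1,b,r$ be its data. Then $\beta\le r\le\lambda_1-\beta$. Put $a(s)=p+\eta sv_1/b$, with the sign of $v_1$ chosen so that $x^*=a(r)+O(\eta^{1.4})$. Put $H^\circ=H-\lambda_1v_1v_1^\top$.

Suppose that $x=a(s)+O(\eta\delta)$, where $\beta\le|s|\le\Lambda$ and $\eta\le\delta\le\eta^{0.2}$. Taylor expansion at $p$ gives
\[
\nabla L(x)/\eta=\lambda_1sv_1/b+O(\delta),\qquad
2L(x)/\eta^2=\lambda_1s^2/b^2+O(\delta),\qquad
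\nabla^2L(x)=H+O(\eta).
\]
For both algorithms, then, $\rho=|s|+O(\delta)$ and $G=\lambda_1v_1v_1^\top+O(\delta)$. Therefore
\begin{equation}\label{eq:cycle}
F(x)=a(s-\lambda_1\sign s)+O(\eta\delta),\qquad
\partial F(x)=I-H^\circ/|s|+O(\delta).
\end{equation}
Apply~\eqref{eq:cycle} with $s=r$ and then with $s=r-\lambda_1$. The choice $\delta=\eta^{0.4}$ shows that $F^2=F\circ F$ moves each point $x^*$ of $\mathcal S$ by $O(\eta^{1.4})$. The choice $\delta=\eta^{0.2}$ shows that, on the ball $Q^*$ of radius $\eta^{1.2}$ about $x^*$,
\[
\partial(F^2)=J+O(\eta^{0.2}),\qquad
J=\Big(I-\frac{H^\circ}{\lambda_1-r}\Big)\Big(I-\frac{H^\circ}{r}\Big).
\]
The symmetric matrix $J$ is the identity on $v_1$ and on $\ker H$. Its other eigenvalues are
\[
1-\frac{\lambda_k(\lambda_1-\lambda_k)}{r(\lambda_1-r)}\le-3\qquad(2\le k\le M).
\]
Indeed, $\lambda_k(\lambda_1-\lambda_k)/\lambda_1\ge\mu\gamma\ge10\beta$, while $r(\lambda_1-r)/\lambda_1=W(x^*)+O(\eta^{0.4})\le\frac52\beta$ by Lemma~\ref{lem:W}(b). So $\norm{J^{-1}}\le1$ and $|\det J|\ge3$. As $Q^*$ is convex, $F^2$ is injective on $Q^*$, and it multiplies volumes there by at least $2$.

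If $\mathcal Z\cap Q$ is nonempty, choose $x^*$ in it. For $x\in\mathcal Z\cap Q$ and $j\le\lfloor m/2\rfloor$, the point $F^{2j}(x)$ is within $2\sigma+O(m\eta^{1.4})=O(\eta^{1.3})$ of $x^*$, and hence lies in $Q^*$. Thus $2^{\lfloor m/2\rfloor}\vol(\mathcal Z\cap Q)\le\vol(Q^*)\le1$.
\end{proof}

\begin{lemma}[The good event]\label{lem:good}
With probability at least $1-\exp(-\Omega(\eta^{-0.1}))$, the following hold.
\begin{enumerate}
\item[(a)] If $M\ge2$, then $W_t\ge\beta$ for all $t_0\le t\le n$.
\item[(b)] For all $t\le n$, we have $0<r_t\le\lambda_1(p_t)+O(\eta)$. Moreover, $\sum_{t\le n}\theta_t^2=O(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case $M\ge2$.} Suppose that $W_\tau<\beta$, and let $\ell=\lfloor\beta/(C_1\eta)\rfloor$. By~\eqref{eq:W}, $\tau-\ell>t_0$ and $\beta\le W_t\le2\beta$ for all $t\in[\tau-\ell,\tau)$. By Lemma~\ref{lem:align}, $\sum\theta_t^2=O(1)$ on this interval, so $\theta_t>\eta^{0.4}$ at only $O(\eta^{-0.8})$ of its times. But the interval contains $\Omega(\eta^{-0.9})$ disjoint blocks $[jm,(j+1)m)$. One block therefore contains no such time, which means that $x_{jm}\in\mathcal Z$.

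Given the past, $x_{jm}$ is uniform in a ball of radius $\sigma$. By Lemma~\ref{lem:vol} and a union bound over $j$, the probability that (a) fails is
\[
O\big(N\sigma^{-D}2^{-m/2}\big)\le\exp(-\Omega(\eta^{-0.1})).
\]
When (a) holds, (b) follows from Lemmas~\ref{lem:W}(b), \ref{lem:prep} and~\ref{lem:align}.

\emph{Case $M=1$.} Now $\theta_t=0$, and $r_{t+1}=|r_t-\lambda_1(p_t)|+O(\eta)$ by Lemma~\ref{lem:step}. Thus $r_t\le2\lambda_1(p_t)$ implies $r_{t+1}\le\lambda_1(p_{t+1})+O(\eta)$, and the upper bound follows by induction. It remains to show that the iterates almost surely avoid $\Gamma$.

Before time $m$ they do so by Lemma~\ref{lem:prep} and~\eqref{eq:W}, since $r_t\ge W_t\ge3\beta-C_1m\eta>0$ for $t_0\le t<m$. At a near point with $0<r=O(1)$, the vector $y$ is parallel to $v_1$, so~\eqref{eq:taylor} shows that $\nabla^2L$ and $G$ both equal $H+O(\eta r)$. By~\eqref{eq:dF}, $\partial F=I+O(\eta)$. So $F$ is a local diffeomorphism at these points, and it pulls null sets back to null sets. Since $\Gamma$ is null and each perturbation has a density, the later iterates avoid $\Gamma$ almost surely.
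\end{proof}

From now on we work on the event of Lemma~\ref{lem:good}.

\subsection{The Faster Rate for Normalized GD}\label{app:fast}

\begin{lemma}\label{lem:fast}
For Normalized GD, $\sum_{t\le n}\theta_t^2=O(1)$.
\end{lemma}

\begin{proof}
We may assume that $M\ge2$, and consider only $t\ge t_0$. Put
\[
g_t=\frac{\nabla L(x_t)}\eta,\qquad d_t=\frac{g_t}{\norm{g_t}},\qquad
E_t=\norm{g_t}-\frac{2L(x_t)}{\eta^2},\qquad
\kappa_t=\nabla^3L(x_t)[d_t,d_t,d_t].
\]
By~\eqref{eq:taylor} and $r_t\ge\beta$, we have $\norm{g_t}\ge\beta/2$, $d_t=u_t+O(\eta)$ and $E_t=O(1)$. For $t<n$, let $w_t=\norm{d_t+d_{t+1}}$.

For $\phi(s)=L(x_t-s\eta d_t)$, the trapezoid rule states that $\phi(1)-\phi(0)=\frac12(\phi'(0)+\phi'(1))-\frac1{12}\phi'''(s_0)$ for some $s_0\in[0,1]$. Absorbing the noise into the error term, we get
\[
L(x_{t+1})-L(x_t)=-\frac{\eta^2}2\big(\norm{g_t}+\ip{g_{t+1}}{d_t}\big)+\frac{\eta^3}{12}\kappa_t+O(\eta^4).
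\]
Since $1+\ip{d_{t+1}}{d_t}=w_t^2/2$, this says that
\[
E_{t+1}-E_t=\tfrac12\norm{g_{t+1}}\,w_t^2-\tfrac\eta6\kappa_t+O(\eta^2).
\]
A cubic form is odd, so $\kappa_t+\kappa_{t+1}=O(w_t+\eta)$. Sum over $t_0\le t<n$, grouping the $\kappa_t$ in consecutive pairs. By Cauchy--Schwarz and $N=O(\eta^{-2})$,
\[
\sum w_t^2=O\Big(1+\eta\sum w_t\Big)=O\Big(1+\big(\textstyle\sum w_t^2\big)^{1/2}\Big).
\]
Hence $\sum w_t^2=O(1)$.

Finally, Lemma~\ref{lem:step} gives
\[
H_tu_t=r_tu_t-r_{t+1}u_{t+1}+O(\eta)=(r_t+r_{t+1})u_t+O(w_t+\eta).
\]
Take the inner product with $v_1$. As $\cos\theta_t=\Omega(1)$ by Lemma~\ref{lem:align}, we get $r_t+r_{t+1}=\lambda_1+O(w_t+\eta)$. Therefore
\[
\gamma\lambda_1\sin\theta_t\le\norm{(\lambda_1I-H_t)u_t}=O(w_t+\eta).
\]
Squaring and summing proves the lemma.
\end{proof}

\subsection{Limiting Flow}

\begin{proof}[Proof of Theorems~\ref{thm:ngd} and~\ref{thm:sqrt}]
By Lemma~\ref{lem:step}, $r_{t+1}=|\lambda_1(p_t)-r_t|+O(\theta_t+\eta)$ for $t<n$. With Lemma~\ref{lem:good}(b), this becomes
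\[
r_t+r_{t+1}=\lambda_1(p_t)+O(\theta_t+\eta).
\]
Adding two consecutive steps of Lemma~\ref{lem:step}, we obtain, for $t+2\le n$,
\[
p_{t+2}-p_t=2\eta^2f(p_t)+O\big(\eta^2(\theta_t+\theta_{t+1}+\eta)\big).
\]
The sequence $X(t\eta^2)$ satisfies the same recursion with error $O(\eta^4)$. As $f$ is Lipschitz on $K$, the distance $\omega_t=\norm{p_t-X(t\eta^2)}$ obeys
\[
\omega_{t+2}\le(1+O(\eta^2))\,\omega_t+O\big(\eta^2(\theta_t+\theta_{t+1}+\eta)\big),\qquad\omega_0,\omega_1=O(\eta).
\]
Iterate this at most $N=O(\eta^{-2})$ times and apply Cauchy--Schwarz:
\[
\max_{t\le n}\omega_t=O\Big(\eta+\eta^2\sum_{t\le n}\theta_t\Big)
=O\Big(\eta+\eta\,\big(\textstyle\sum_{t\le n}\theta_t^2\big)^{1/2}\Big).
\]
This is $O(\eta^{1/2})$ for GD on $\sqrt L$ by Lemma~\ref{lem:good}(b), and $O(\eta)$ for Normalized GD by Lemma~\ref{lem:fast}. In particular $x_n$ is near. It is not in $\Gamma$, because $r_n>0$. Hence $n=N$.

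By Lemma~\ref{lem:Phi}, $\Phi(x_t)=p_t+O(\eta)$ and $\tilde\theta_t=\theta_t+O(\eta)$ for all $t\le N$. This gives the uniform and mean-square bounds in both theorems. The remaining assertions follow from $X(T)-X(N\eta^2)=O(\eta^2)$ and Cauchy--Schwarz.
\end{proof}

\end{document}
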